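\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bLa}{\mathbf{\Lambda}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\uh}{\underline{h}}
\newcommand{\nn}[1]{\|#1\|_{\diamond}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large Distribution-free estimation of the noise variance in probabilistic principal component analysis with many components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Passemier, Li and Yao found the high-dimensional bias of the maximum likelihood estimator of the noise variance in probabilistic principal component analysis. They assume Gaussian data, a fixed number $m$ of fixed spikes, and a dimension $p$ proportional to the sample size $n$. We remove these restrictions simultaneously. The noise entries are independent with four moments, the components and their directions are arbitrary, the spikes have no upper bound, and $p$ and $n$ diverge at unrelated rates. Every $m=o(\min(p,n))$ is allowed when the spikes exceed the phase transition by a fixed factor, and $m$ may be proportional to $\min(p,n)$ when this factor diverges, however slowly. We obtain a central limit theorem with a closed-form bias, and show that the plug-in correction can fail once $m$ is of order $\sqrt n$. An estimator of Mestre's type is proved to be equivalent, over the whole range, to an oracle that knows the loadings and the components. Applications to the number of components and to confidence intervals are given.
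\end{abstract}

\section{Introduction}

Principal component analysis splits a data set into a low-dimensional part and a residual. Most decisions about the first part, including its dimension, depend on the size attributed to the second. In probabilistic principal component analysis (PPCA), the $p$-dimensional observations are
\begin{equation}\label{model}
\bx_j=\bLa\mathbf f_j+\mathbf e_j+\boldsymbol\mu,\qquad j=1,\dots,n,
\end{equation}
with a $p\times m$ loading matrix $\bLa$, unobserved components $\mathbf f_j$, an unknown mean $\boldsymbol\mu$, and noise vectors $\mathbf e_j$ of covariance $\sigma^2\mathbf I_p$. Our subject is the estimation of $\sigma^2$.

Put $\nu=n-1$, and let $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ be the eigenvalues of $\bS_n=\nu^{-1}\sum_j(\bx_j-\bar\bx)(\bx_j-\bar\bx)'$. The Gaussian likelihood leads to
\[
\widehat\sigma^2=\frac1{p-m}\sum_{k>m}\lambda_{n,k},
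\]
which we call the m.l.e.\ whatever the law of the data. It is biased downwards when $p$ is large. Suppose that the components and the noise are Gaussian, that $c_n=p/\nu\to c>0$, and that $m$ and the eigenvalues $\alpha_1\ge\dots\ge\alpha_m>\sigma^2\sqrt c$ of $\bLa'\bLa$ are fixed. Theorem 1 of \citet{PLY} then states that
\begin{equation}\label{ply}
\frac{p-m}{\sigma^2\sqrt{2c}}(\widehat\sigma^2-\sigma^2)+\sqrt{\frac c2}\Big(m+\sigma^2\sum_{k=1}^m\frac1{\alpha_k}\Big)\toD\mathcal N(0,1).
\end{equation}
Their Theorem 2 removes the bias by means of the plug-in estimator
\begin{equation}\label{plugin}
\widehat\sigma_*^2=\widehat\sigma^2\Big\{1+\frac{c_n}{p-m}\Big(m+\widehat\sigma^2\sum_{k=1}^m\frac1{\alpha_k}\Big)\Big\}.
\end{equation}

Several related results are available. \citet{Jiang} extends \eqref{ply} to linear transforms of non-Gaussian i.i.d.\ vectors and to more general bulk spectra. \citet{CW} construct a rate-optimal estimator for Gaussian data. Both keep $m$ fixed and $p/n\to c$. \citet{Mestre} estimates a multiple population eigenvalue from a separated cluster of sample eigenvalues. \citet{YCND} prove that his estimator is asymptotically normal for complex Gaussian data with finitely many distinct population eigenvalues, each of proportional multiplicity. Central limit theorems (CLTs) for sums over the whole spectrum are known with diverging spikes \citep{LHBS}, and for deterministic signals of bounded norm \citep{HKNS,BNY}, again with proportional dimensions.

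The aim of this paper is a theory for model \eqref{model} that needs no Gaussianity, no fixed $m$, no bound on the spikes and no relation between $p$ and $n$. The proof of \eqref{ply} subtracts the limits of the $m$ largest eigenvalues from the trace. The $m$ errors made in this way accumulate when $m$ grows. We instead bound the second moment of a normalised characteristic polynomial, which treats all the spikes together.

The strategy of combining a second moment bound with a truncation and an expansion in cycles is due to \citet{BCG}, for matrices with i.i.d.\ entries. \citet{FG} carry it over to Gaussian elliptic matrices, with a normalisation analogous to ours in the case of no signal. Our change of variable is the usual one for information-plus-noise matrices \citep{DS,VLM}. The estimate on which everything rests is Proposition~\ref{P1}, whose constant depends neither on the dimensions nor on the signal.

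Section 2 states the main results. Sections 3 and 4 apply them to the number of components and to confidence intervals. All proofs are in Section 5, and Section 6 lists the cases left open.

\section{Main results}

Write $q=\min(p,\nu)$ and $N=\max(p,\nu)$. All parameters may depend on $n$. We treat the components as arbitrary deterministic vectors, with sample covariance matrix $\bS_f$ (divisor $\nu$). Let $a_1\ge\dots\ge a_m$ be the $m$ largest eigenvalues of $\bLa\bS_f\bLa'$, and set
\[
\theta_n=\frac{a_m}{\sigma^2\sqrt{c_n}},\qquad \delta_n=\Big(\frac{m}{q\,\theta_n}\Big)^{1/2}.
\]
Thus $\theta_n$ is the weakest spike in units of the phase transition of \citet{BS}. We make two assumptions.
\begin{itemize}
\item[(A)] The entries $e_{ij}$ of $\mathbf E=(\mathbf e_1,\dots,\mathbf e_n)$ are independent, with mean $0$ and variance $\sigma^2$. The variables $e_{ij}^4/\sigma^4$ are uniformly integrable over $i,j,n$, and their means $\kappa_{ij}$ are bounded away from $1$.
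\item[(B)] We have $q\to\infty$ and $\delta_n\to0$. For some fixed $\varepsilon>0$, $1\le m\le(1-\varepsilon)q$ and $\theta_n\ge1+\varepsilon$.
\end{itemize}
For i.i.d.\ noise with a fixed law, uniform integrability just means a finite fourth moment. The lower bound on $\kappa_{ij}$ serves only to make the limit laws nondegenerate. The condition $\delta_n\to0$ holds if $m=o(q)$. It also holds for every $m\le(1-\varepsilon)q$ if $\theta_n\to\infty$.

Our benchmark is an oracle that knows $\bLa$ and the $\mathbf f_j$. Let $\mathbf P$ be the projection of $\mathbb R^p$ onto the orthogonal complement of the columns of $\bLa$. Let $\mathbf Q$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $\mathbf 1$ and the rows of $(\mathbf f_1,\dots,\mathbf f_n)$. With $\mathbf X=(\bx_1,\dots,\bx_n)$, the oracle estimator is
\[
\widehat\sigma_{\rm or}^2=\frac{\|\mathbf{PXQ}\|_F^2}{(p-m)(\nu-m)}=\frac{\|\mathbf{PEQ}\|_F^2}{(p-m)(\nu-m)}.
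\]
It is unbiased, and its variance is $\sigma^4v_n^2$, where
\begin{equation}\label{vn}
v_n^2=\frac{2}{(p-m)(\nu-m)}+\frac{\sum_{i,j}(\kappa_{ij}-3)\mathbf P_{ii}^2\mathbf Q_{jj}^2}{(p-m)^2(\nu-m)^2}\asymp\frac1{p\nu}.
\end{equation}
If $m=o(q)$, then $\sum_{i,j}(1-\mathbf P_{ii}\mathbf Q_{jj})=o(pn)$. Hence $v_n^2\sim(\bar\kappa-1)/(p\nu)$, where $\bar\kappa$ is the average of the $\kappa_{ij}$.

We first identify the bias of the m.l.e.

\begin{theorem}\label{T1}
Under (A) and (B),
\[
\frac{\widehat\sigma^2}{1-m/\nu}=\widehat\sigma_{\rm or}^2-\frac{\sigma^4}{\nu}\sum_{k=1}^m\frac1{a_k}+O_P\Big(\frac{\sigma^2\delta_n}{\sqrt{p\nu}}\Big),
\]
and
\[
\frac1{\sigma^2v_n}\Big\{\frac{\widehat\sigma^2}{1-m/\nu}-\sigma^2+\frac{\sigma^4}{\nu}\sum_{k=1}^m\frac1{a_k}\Big\}\toD\mathcal N(0,1).
\]
\end{theorem}

The bias depends neither on the law of the noise nor on the directions of the signal, which may be concentrated on a few coordinates. The spikes may coincide, or be of very different orders.

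To remove the bias we avoid estimating the spikes one at a time. Let $\mathbf l=(\lambda_{n,k}^{1/2})_{k\le q}$, and let $\widetilde\lambda_{n,1}\ge\dots\ge\widetilde\lambda_{n,q}$ be the eigenvalues of $\diag(\lambda_{n,1},\dots,\lambda_{n,q})-\mathbf l\mathbf l'/N$. Define
\begin{equation}\label{est}
\check\sigma^2=\frac{\nu}{q-m}\sum_{k=m+1}^q(\lambda_{n,k}-\widetilde\lambda_{n,k}).
\end{equation}
For $p\le\nu$, this is the formula of \citet{Mestre} for the smallest population eigenvalue. For $p>\nu$, it is his formula applied to the transposed data.

\begin{theorem}\label{T2}
Under (A) and (B),
\[
\check\sigma^2=\widehat\sigma_{\rm or}^2+O_P\Big(\frac{\sigma^2(\delta_n+q^{-1})}{\sqrt{p\nu}}\Big)
\qquad\text{and}\qquad
\frac{\check\sigma^2-\sigma^2}{\sigma^2v_n}\toD\mathcal N(0,1).
\]
\end{theorem}

Both theorems apply to random components that are independent of the noise. Suppose that $\mathbb P(\theta_n\ge1+\varepsilon)\to1$ and that $\delta_n\to0$ in probability. Condition on the components, along subsequences where (B) holds almost surely for large $n$. The limit laws are preserved, and the remainders are $o_P(\sigma^2/\sqrt{p\nu})$. The components may therefore be serially dependent, nonstationary or heavy-tailed.

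\subsection{Gaussian components}

For comparison with \eqref{ply}, we express the bias through the population spikes.

\begin{corollary}\label{C1}
Let the $\mathbf f_j$ be i.i.d.\ $\mathcal N(\mathbf 0,\mathbf I_m)$, independent of the noise. Assume (A), and assume (B) with $\alpha_m$ in place of $a_m$.
\begin{itemize}
\item[(i)] The limit law of Theorem~\ref{T2} holds, and
\[
\frac{1}{\sigma^2(1-m/\nu)v_n}\Big\{\widehat\sigma^2-\sigma^2+\frac{\sigma^2}{\nu}\Big(m+\sigma^2\sum_{k=1}^m\frac1{\alpha_k}\Big)\Big\}\toD\mathcal N(0,1).
\]
\item[(ii)] If $c_n\to c\in(0,\infty)$, $m^2/\nu\to\tau\in(0,\infty)$ and $\alpha_m/(m\sigma^2)\to\infty$, then the estimator \eqref{plugin}, computed with the true $\alpha_k$, satisfies
\[
\sqrt{p\nu}\,(\widehat\sigma_*^2-\widehat\sigma_{\rm or}^2)/\sigma^2\longrightarrow\tau(1-c)/\sqrt c\quad\text{in probability.}
\]
\end{itemize}
\end{corollary}

With Gaussian noise, fixed spikes and $c_n\to c$, part (i) reduces to \eqref{ply}. Part (ii) shows that for $c\ne1$ the plug-in estimator is no longer centred when $m\asymp\sqrt n$, even with very strong spikes. Theorem~\ref{T2} would thus be false for $\widehat\sigma_*^2$.

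The threshold $1$ for $\theta_n$ cannot be lowered. Take Gaussian data with $c_n\to c$. The laws of the sample eigenvalues with no spike and with one fixed spike $\alpha<\sigma^2\sqrt c$ are mutually contiguous \citep{OMH}. A function of these eigenvalues that matches the oracle up to $o_P(1/n)$ in the first case equals $\tr\bS_n/p+o_P(1/n)$. By contiguity it has this form in the second case too, and there it exceeds the oracle by $\alpha/p+o_P(1/n)$.

\section{Application to the number of principal components}

Theorem~\ref{T2} is unchanged when $m$ is replaced by an estimator equal to $m$ with probability tending to one. As in \citet{KN}, such an estimator can be obtained by comparing the eigenvalues with an estimated edge of the noise spectrum. Given an upper bound $m_0$ for $m$ and a constant $r>1$, let
\[
\bar\sigma^2=\frac{\nu}{N(q-m_0)}\sum_{k>m_0}\lambda_{n,k},\qquad
\widehat m=\#\big\{k:\lambda_{n,k}>\bar\sigma^2\big(1+c_n+(r+r^{-1})\sqrt{c_n}\big)\big\}.
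\]

\begin{theorem}\label{T3}
Assume (A), (B), $m\le m_0=o(q)$ and $1<r<\liminf\theta_n$. Then $\mathbb P(\widehat m=m)\to1$.
\end{theorem}

\section{Application to confidence intervals}

When $m=o(q)$, the only unknown in the asymptotic form of $v_n$ is $\bar\kappa$. Let $(\widehat e_{ij})$ be the centred data matrix $(\bx_j-\bar\bx)_{j\le n}$ minus its best approximation of rank $m$, and put
\[
\widehat\kappa=\frac1{pn}\sum_{i,j}\min\big(|\widehat e_{ij}|/\check\sigma,\,L_n\big)^4,\qquad L_n=(q/m)^{1/8}.
\]

\begin{theorem}\label{T4}
Assume (A), (B) and $m=o(q)$. Then $\widehat\kappa-\bar\kappa\to0$ in probability, and
\[
\sqrt{\frac{p\nu}{\widehat\kappa-1}}\;\frac{\check\sigma^2-\sigma^2}{\check\sigma^2}\toD\mathcal N(0,1).
\]
\end{theorem}

Normal quantiles therefore give intervals for $\sigma^2$ with the correct asymptotic coverage, without knowledge of the law of the noise.

\section{Proofs}

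We take $\sigma^2=1$, without loss of generality. The letter $C$ denotes constants that do not depend on $n$, and $\|\cdot\|_2$ is the $L^2$ norm with respect to the noise. Contour integrals include the factor $1/(2\pi\mathrm i)$. We often use the mean value inequality: if a random function $f$ is analytic on a disc, then $\E\sup|f|^2$ over a concentric smaller disc is at most $C\sup\E|f|^2$, where $C$ depends only on the ratio of the radii.

\subsection{Two results on random determinants}

Let $V$ be the disjoint union of two sets $V_1,V_2$ of sizes $n_1,n_2$. Let $(e_{ij})_{i\in V_1,j\in V_2}$ be independent, with mean $0$, variance $1$ and fourth moments at most $\kappa$. Let $W$ be the symmetric $V\times V$ matrix with $W_{ij}=W_{ji}=e_{ij}$ and zero diagonal blocks. Write $D(u,v)$ for the diagonal matrix equal to $u$ on $V_1$ and to $v$ on $V_2$. For a complex $V\times V$ matrix $G$, put $g_l=\sum_{i\in V_l}G_{ii}$ and
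\[
\mathcal R(G)=e^{-g_1g_2}\det\big(I+G\{D(g_2,g_1)-W\}\big),\qquad
\nn G^2=\max_{l=1,2}\sum_{i\in V_l}\Big(|G_{ii}|^2+6\sum_{k\ne i}|G_{ki}|^2\Big).
\]
Then $\nn\cdot$ is a norm, $\nn G^2\le6\|G\|_F^2$, and $\mathcal R(0)=1$.

\begin{proposition}\label{P1}
For $\rho<1$ there is a constant $C$, depending only on $\rho$ and $\kappa$, such that
\[
\|\mathcal R(G)-\mathcal R(\widetilde G)\|_2\le C\nn{G-\widetilde G}\qquad\text{whenever }\nn G,\nn{\widetilde G}\le\rho.
\]
\end{proposition}

\begin{proof}
It is enough to prove $\|\mathcal R(G)\|_2\le C(\rho,\kappa)$ on the ball $\nn G\le\rho$, for every $\rho<1$. Indeed $\mathcal R$ is entire. Cauchy's formula in the ball of radius $(1+\rho)/2$ then bounds its directional derivatives in $L^2$ along the segment from $G$ to $\widetilde G$. By continuity we may assume that $G$ is invertible.

\medskip\noindent{\bf Centring the squares.}
Put $H=G^{-1}+D(u,v)$. The polynomial $\det(H-W)$ has degree at most two in each $e_{ij}$, and the coefficient of $e_{ij}^2$ is $-\partial_{H_{ii}}\partial_{H_{jj}}\det(H-W)$. Let $\Phi(u,v)$ be obtained from $\det G\,\det(H-W)$ by replacing every $e_{ij}^2$ by $e_{ij}^2-1$. A determinant is affine in each diagonal entry, so
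\[
\Phi=\det G\prod_{i\in V_1,\,j\in V_2}(1+\partial_{H_{ii}}\partial_{H_{jj}})\det(H-W)=e^{\partial_u\partial_v}\det\big(I+G\{D(u,v)-W\}\big).
\]
Let $\zeta$ be an independent standard complex Gaussian variable, with $\E|\zeta|^2=1$, and put $(U_1,U_2)=(\mathrm i\zeta,\mathrm i\bar\zeta)$. Since $\E e^{t_1U_1+t_2U_2}=e^{-t_1t_2}$, every polynomial $\varphi$ satisfies
\[
\E\big[e^{-g_1U_1-g_2U_2}\varphi(U_1,U_2)\big]=e^{-g_1g_2}\big(e^{-\partial_u\partial_v}\varphi\big)(g_2,g_1).
\]
With $\Delta=D(U_1,U_2)$, this gives a representation of Hubbard--Stratonovich type:
\begin{equation}\label{HS}
\mathcal R(G)=\E_\zeta\big[e^{-\tr G\Delta}\,\Phi(U_1,U_2)\big].
\end{equation}
Fix $\zeta$, and from now on let $H=G^{-1}+\Delta$.

\medskip\noindent{\bf The second moment.}
Laplace's expansion reads
\[
\det(H-W)=\sum_{A,B,\pi}\pm\det H_{A^c,B^c}\prod_{i\in A}W_{i\pi(i)}.
\]
Here $A,B\subset V$, and $\pi:A\to B$ is a bijection that sends each vertex to the opposite side. The arcs $i\to\pi(i)$ form $|A\setminus B|$ paths and a number ${\rm cyc}(\pi)$ of cycles, all disjoint. Squares $e_{ij}^2$ arise exactly from cycles of length two. A monomial determines $(A,B,\pi)$ up to the orientation of each component, so it occurs at most $2^{|A\setminus B|+{\rm cyc}(\pi)}$ times.

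Choose $\eta>0$ with $(1+\eta)\rho^2<1$, and put $K=2(1+\eta^{-1})\kappa$. The covariance matrix of $(e_{ij},e_{ij}^2-1)$ is at most $\diag(1+\eta,K/2)$ in the semidefinite order, and this order passes to tensor products. Products of these centred variables over different sets of pairs $(i,j)$ are orthogonal. Applying the Cauchy--Schwarz inequality to the coefficient of each monomial, we obtain
\[
\|\Phi\|_2^2\le|\det G|^2\sum_{A,B,\pi}2^{|A\setminus B|}K^{{\rm cyc}(\pi)}(1+\eta)^{|A|}\,|\det H_{A^c,B^c}|^2 .
\]

Fix $A$ and $B$, and let $k_l=|A\cap V_l|$. There are at most $k_2!$ choices for $\pi$ on $A\cap V_2$, and they create no cycle. Choose its other values one at a time. At each step at most one available value closes a cycle. Hence
\[
\sum_\pi K^{{\rm cyc}(\pi)}\le K(K+1)\cdots(K+k_1-1)\,k_2!=\E\,\xi_1^{k_1}\xi_2^{k_2},
\]
where $\xi_1,\xi_2$ are independent Gamma variables of scale $1$ and shapes $K$ and $1$. Put $T=(1+\eta)D(\xi_1,\xi_2)$.

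To absorb the factor $2^{|A\setminus B|}$, let $\beta$ be a diagonal matrix with independent entries uniform on $\{1,6\}$. Write $H_\beta=\beta^{1/2}H\beta^{-1/2}$, and define $G_\beta$ in the same way. Since $\E\beta_{ii}\,\E\beta_{ii}^{-1}=49/24>2$,
\[
\E_\beta|\det(H_\beta)_{A^c,B^c}|^2\ge2^{|A\setminus B|}|\det H_{A^c,B^c}|^2 .
\]
The Cauchy--Binet formula now yields
\begin{align*}
\|\Phi\|_2^2&\le|\det G|^2\,\E_{\xi,\beta}\sum_{|A|=|B|}\det T_{A,A}\,|\det(H_\beta)_{A^c,B^c}|^2
=|\det G|^2\,\E_{\xi,\beta}\det(H_\beta H_\beta^*+T)\\
&=\E_{\xi,\beta}\det\big\{(I+G_\beta\Delta)(I+G_\beta\Delta)^*+G_\beta TG_\beta^*\big\}.
\end{align*}
A positive semidefinite matrix $S$ satisfies $\det S\le e^{\tr(S-I)}$. The matrix $G_\beta$ has the same diagonal as $G$, and the squared norms of its columns sum to at most $\rho^2$ over each $V_l$. Therefore
\[
\|\Phi\|_2^2\le e^{2\Re\tr G\Delta+2\rho^2|\zeta|^2}\,\E e^{(1+\eta)\rho^2(\xi_1+\xi_2)}
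=\frac{e^{2\Re\tr G\Delta+2\rho^2|\zeta|^2}}{\{1-(1+\eta)\rho^2\}^{K+1}}.
\]
Minkowski's inequality in \eqref{HS} gives $\|\mathcal R(G)\|_2\le C\,\E e^{\rho^2|\zeta|^2}=C/(1-\rho^2)$.
\end{proof}

We also need a lower bound, but only for pure noise. Let $G_t=\sqrt t\,D(n_1^{-1/2},n_2^{-1/2})$, so that $\nn{G_t}^2=|t|$. The function $R_0(t)=\mathcal R(G_t)$ is even in $\sqrt t$, hence entire in $t$.

\begin{proposition}\label{P2}
Suppose that $n_1,n_2\to\infty$ and that the $e_{ij}^4$ are uniformly integrable. For every $\rho<1$,
\[
\sup_{|t|\le\rho}\big(|R_0(t)|+|R_0(t)|^{-1}\big)=O_P(1).
\]
\end{proposition}

\begin{proof}
Consider the complete bipartite graph on $V_1,V_2$. A \emph{loop} $\gamma$ of size $1$ is an edge, with weight $w_\gamma=(e_{ij}^2-1)/\sqrt{n_1n_2}$. A loop of size $k\ge2$ is an unoriented cycle with $2k$ edges, with weight $w_\gamma=2(n_1n_2)^{-k/2}\prod_{ij\in\gamma}e_{ij}$. For $J=(k_1,\dots,k_l)$, let $S_J$ be the sum of $w_{\gamma_1}\cdots w_{\gamma_l}$ over ordered lists of vertex-disjoint loops of these sizes. Put $A_0=1$ and
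\[
A_k=\sum_{l\ge1}\frac{(-1)^l}{l!}\sum_{k_1+\dots+k_l=k}S_{(k_1,\dots,k_l)},\qquad B_k=S_{(k)},\qquad b_k=\E B_k^2.
\]
By orthogonality, $b_1\le\kappa$ and $b_k\le2/k$ for $k\ge2$.

Expanding the determinant in \eqref{HS} over permutations gives $R_0(t)=\sum_{k\le\min(n_1,n_2)}A_kt^k\varphi_k(t)$, where
\[
\varphi_k(t)=\E\prod_{l=1,2}\big(1+U_l\sqrt{t/n_l}\big)^{n_l-k}e^{-U_l\sqrt{tn_l}}.
\]
As $|(1+z)e^{-z}|\le e^{|z|^2/2}$, the integrand is at most $e^{|t||\zeta|^2+2k|\zeta|}$ in modulus when $|t|<1$. For fixed $k$, dominated convergence gives
\begin{equation}\label{phik}
\varphi_k(t)\to\E e^{-t(U_1^2+U_2^2)/2}=(1-t^2)^{-1/2},
\end{equation}
locally uniformly in the unit disc.

Let $\Psi(t)=-\sum_{k\ge1}(B_kt^k+b_kt^{2k}/2)$, and let $\widetilde A_k$ be the coefficient of $t^k$ in $e^{\Psi(t)}$. We claim that, for each fixed $k$,
\begin{equation}\label{wick}
A_k-\widetilde A_k\to0\quad\text{in probability.}
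\end{equation}
Suppose first that the entries are uniformly bounded, and expand a mixed moment $\E S_{J_1}\cdots S_{J_a}$. Each term corresponds to a list of loops, of total size $d$ say, and is $O((n_1n_2)^{-d/2})$. It vanishes unless each edge that is used lies on at least two loops of the list. In that case at most $d/2$ vertices are used on each side. Lists in which some vertex lies on three or more loops therefore contribute $O(\min(n_1,n_2)^{-1/2})$. In the remaining lists, two loops with a common vertex share all their edges at that vertex, and so they coincide by connectedness.

Up to $o(1)$, the moment is thus a sum over the pairings that match loops of equal size from different factors, a pair of size $k$ contributing $b_k$. This is the diagram formula for Wick products of independent $\mathcal N(0,b_k)$ variables \citep[Chapter 3]{Janson}. If the $S_J$ are replaced by these Wick products, then $\sum_kA_kt^k$ becomes the Wick exponential $e^{\Psi(t)}$, and $A_k-\widetilde A_k$ vanishes identically. Hence $\E(A_k-\widetilde A_k)^2\to0$.

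In general, clip the entries at $\pm L$, then centre and rescale them to obtain $e_{ij}^L$. By uniform integrability, $\epsilon_L=\sup\|e_{ij}-e_{ij}^L\|_4\to0$ as $L\to\infty$. Distinct families of disjoint loops have distinct edge sets, so orthogonality gives $\|S_J\|_2\le C_J$ and $\|S_J-S_J^L\|_2\le C_J\epsilon_L$. The difference in \eqref{wick} is a fixed polynomial in finitely many $S_J$ and $b_k$. Letting $n_1,n_2\to\infty$ and then $L\to\infty$ proves the claim.

By \eqref{phik} and \eqref{wick}, every Taylor coefficient of $R_0(t)-(1-t^2)^{-1/2}e^{\Psi(t)}$ tends to $0$ in probability. On any disc of radius $\rho'\in(\rho,1)$, both $\sup|R_0|$ and $\sup|\Psi|$ are $O_P(1)$, by Proposition~\ref{P1} and the bounds on $b_k$. Cauchy's estimates then show that the difference is $o_P(1)$ uniformly on $|t|\le\rho$. The proposition follows.
\end{proof}

\subsection{Location of the sample eigenvalues}

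\noindent{\bf A change of variable.}
Let the columns of the $n\times\nu$ matrix $O$ be an orthonormal basis of $\mathbf 1^\perp$. Let $Y$ be $\mathbf XO$ if $p\le\nu$, and its transpose otherwise. Then $Y$ is $q\times N$, and $YY'$ has eigenvalues $l_k=\nu\lambda_{n,k}$, $k\le q$. Moreover $Y=M+O_1'EO_2$, where $E$ is $\mathbf E$ or $\mathbf E'$, one of $O_1,O_2$ is $O$, and the other is an identity matrix. The nonzero eigenvalues of $MM'$ are $d_k=\nu a_k$, $k\le m$. We apply Section 5.1 to the array $E$.

Put $s=\sqrt{Nq}=\sqrt{p\nu}$, $q_1=q-m$ and $N_1=N-m$. Then $d_m=\theta_ns$, $q_1\ge\varepsilon q$ and $N_1\ge\varepsilon N$. Define
\[
u(\omega)=\sum_{k\le m}\frac1{d_k-\omega},\qquad h=\tr(\omega-MM')^{-1}=\frac{q_1}\omega-u,\qquad \uh=\tr(\omega-M'M)^{-1}=\frac{N_1}\omega-u,
\]
\begin{equation}\label{z}
z(\omega)=\omega(1+h)(1+\uh)=\frac{q_1N_1}{\omega}+(q_1+N_1)(1-u)+\omega(1-u)^2.
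\end{equation}
Let $y_1=\sqrt{q\omega/s}$ and $y_2=\sqrt{N\omega/s}$, with the same branch of $\sqrt\omega$, so that $y_1y_2=\omega$. Let $P_1,P_2$ be the projections onto the kernels of $M'$ and $M$. With $\mathcal O=\diag(O_1,O_2)$, set
\[
G(\omega)=\mathcal O\begin{pmatrix}y_1I&-M\\-M'&y_2I\end{pmatrix}^{-1}\mathcal O',\qquad
G_\infty(\omega)=\mathcal O\begin{pmatrix}P_1/y_1&0\\0&P_2/y_2\end{pmatrix}\mathcal O'.
\]
Write $R(\omega)=\mathcal R(G(\omega))$ and $R_\infty(\omega)=\mathcal R(G_\infty(\omega))$. For $G(\omega)$ we have $g_1=y_2h$ and $g_2=y_1\uh$. The identity $\det(I+AB)=\det(I+BA)$ and Schur's formula give
\begin{equation}\label{R}
R(\omega)=e^{-\omega h\uh}(1+h)^{N-q}\,\frac{\det(z(\omega)-YY')}{\det(\omega-MM')}.
\end{equation}
The function $R_\infty$ is given by the same formula with $M=0$ and with $Y$ replaced by its $q_1\times N_1$ compression to the ranges of $P_1$ and $P_2$. It is therefore entire in $1/\omega$, and
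\begin{equation}\label{Z}
R_\infty(\omega)=1-\frac Z\omega+O(\omega^{-2}),\qquad Z=\|\mathbf{PEQ}\|_F^2-q_1N_1=q_1N_1(\widehat\sigma_{\rm or}^2-1).
\end{equation}

\medskip\noindent{\bf Comparison of $R$ with $R_\infty$.}
Since $\delta_n\to0$, by passing to subsequences it suffices to treat two cases: (I) $m/q\to0$, and (II) $\theta_n\to\infty$. Take constants $1<r_0<r<r_1<\liminf\theta_n$. We first show that
\begin{equation}\label{nonzero}
\sup_{|\omega|\ge r_0s}\big(|R_\infty|+|R_\infty|^{-1}\big)=O_P(1).
\end{equation}
In case (I), the projections $O_lP_lO_l'$ have corank at most $m+1$. Hence $\nn{G_\infty(\omega)-G_{s/\omega}}\to0$ uniformly on $|\omega|\ge s$. Propositions~\ref{P1} and~\ref{P2}, with the mean value inequality in the variable $s/\omega$, give \eqref{nonzero} for every $r_0>1$.

In case (II), take $r_0\ge24$. Since $\nn{G_\infty}^2\le6s/|\omega|$, Proposition~\ref{P1} gives $\E\sup_{|\omega|\ge r_0s}|R_\infty-1|^2\le C/r_0$, with $C$ independent of $r_0$. Thus the supremum in \eqref{nonzero} is at most $4$, outside an event of probability at most $4C/r_0$. We work on the complement of this event. This loses nothing, because $r_0$ can be arbitrarily large and does not appear in Theorems~\ref{T1} and~\ref{T2}.

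On $\Omega=\{|\omega|\ge r_0s,\ \Re\omega\le r_1s\}$ we have $|\omega|+d_k\le C|\omega-d_k|$. In the singular bases of $M$, the difference $G-G_\infty$ consists of $m$ blocks of size two. Using $|y_1|^2+|y_2|^2\le2s|\omega|/q$ and $s\ge q$, we get
\[
\nn{G-G_\infty}^2\le6\sum_{k\le m}\frac{|y_1|^2+|y_2|^2+2d_k}{|\omega-d_k|^2}\le\frac{Cms}{q(|\omega|+d_m)}\le C\min\Big(\delta_n^2,\frac s{|\omega|}\Big).
\]
In both cases, $\nn G$ and $\nn{G_\infty}$ therefore stay below some $\rho<1$ on $\Omega$ for large $n$. By Proposition~\ref{P1},
\[
\|R(\omega)-R_\infty(\omega)\|_2\le C\min\big(\delta_n,\sqrt{s/|\omega|}\big),\qquad\omega\in\Omega.
\]

Let $\Gamma$ be the circle $|\omega|=rs$. The mean value inequality and \eqref{nonzero} give $R/R_\infty=1+O_P(\delta_n)$, uniformly on an annulus around $\Gamma$ of width proportional to $s$. Each dyadic piece of the half-line $(-\infty,-rs]$ is covered by a bounded number of discs on which the mean value inequality applies. Hence
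\[
\E\sup_{\omega\le-rs}|R-R_\infty|\le C\sum_{k\ge0}\min(\delta_n,2^{-k/2})\to0.
\]
With probability tending to one, $R$ therefore has no zero on $\Gamma$ or on this half-line. On $\Gamma$, Cauchy's estimates give
\[
\ell:=R'/R=R_\infty'/R_\infty+O_P(\delta_n/s)=O_P(1/s).
\]
By \eqref{Z} and \eqref{nonzero}, $R_\infty'/R_\infty$ is analytic outside $\Gamma$ and equals $Z\omega^{-2}+O(\omega^{-3})$. Consequently,
\begin{equation}\label{ints}
\oint_\Gamma\ell\dif\omega=0,\qquad\oint_\Gamma\omega\ell\dif\omega=Z+O_P(\delta_ns),\qquad\oint_\Gamma\frac\ell\omega\dif\omega=O_P(\delta_n/s).
\end{equation}
The first equality holds with probability tending to one, since that integral is an integer and is $O_P(\delta_n)$.

\medskip\noindent{\bf Separation of the spectrum.}
On the disc $|\omega|\le r_1s$ we have $|u|\le Cm/d_m=C\delta_n^2q/s$. By \eqref{z},
\begin{equation}\label{jouk}
z(\omega)=q_1+N_1+\omega+\frac{q_1N_1}\omega+O(\delta_n^2s),\qquad \omega\uh=N_1\{1+O(\delta_n^2)\}.
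\end{equation}
The remainders are analytic on the disc and real on the real axis. On $\Gamma$ it follows that $|h|\le1/r+o(1)$, that $|z'|\ge1-r^{-2}-o(1)$, and that
\[
\Im z(\omega)=\{1-q_1N_1/(rs)^2+o(1)\}\,\Im\omega.
\]
So the curve $z(\Gamma)$ meets the real axis only at $z_\pm=z(\pm rs)$. It winds once around the points of $(z_-,z_+)$, and does not wind around the other real points.

Put $\widehat h(x)=\sum_{k\le q}(x-l_k)^{-1}$. The logarithmic derivative of \eqref{R} is
\begin{equation}\label{logder}
\widehat h(z)\,z'=h+(\omega h\uh)'-\frac{(N-q)h'}{1+h}+\ell=\frac{hz'}{1+h}+\ell .
\end{equation}
For the second equality, note that $\omega\uh=\omega h+N-q$ implies
\[
z'=1+2h+2\omega h'+(\omega h\uh)',\qquad\frac{z'}{1+h}=1+h+2\omega h'+\frac{(N-q)h'}{1+h},
\]
and subtract. Now integrate the middle expression of \eqref{logder} over $\Gamma$. As $|h|<1$ there, the result is $q_1$. Hence exactly $q_1$ of the $l_k$ lie in $(z_-,z_+)$. The image of $(-\infty,-rs]$ under $z$ contains $(-\infty,z_-]$, so by \eqref{R} no $l_k$ lies in the latter set. With probability tending to one,
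\begin{equation}\label{sep}
l_m>z_+>l_{m+1}\ge l_q>z_- .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

By \eqref{logder} and \eqref{sep},
\[
\sum_{k>m}l_k=\oint_\Gamma\frac{zh}{1+h}\,z'\dif\omega+\oint_\Gamma z\ell\dif\omega .
\]
We have $zh/(1+h)=z-N_1-\omega(1-u)$, and $(z-N_1)z'$ is a derivative. The first integral is thus the residue at $0$ of $-\omega(1-u)z'$, which is $q_1N_1\{1-u(0)\}$ by \eqref{z}. The second is $Z+O_P(\delta_ns)$, by \eqref{ints} and \eqref{jouk}. Therefore
\begin{equation}\label{rss}
\sum_{k>m}l_k=q_1N_1\{\widehat\sigma_{\rm or}^2-u(0)\}+O_P(\delta_ns).
\end{equation}
The left side equals $\nu(p-m)\widehat\sigma^2$. Also $q_1N_1=(p-m)(\nu-m)\ge\varepsilon^2s^2$ and $u(0)=\nu^{-1}\sum_ka_k^{-1}$. Dividing by $q_1N_1$ proves the expansion. The CLT follows from
\begin{equation}\label{orclt}
(\widehat\sigma_{\rm or}^2-1)/v_n\toD\mathcal N(0,1),
\end{equation}
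which is checked in Section 5.5.\qed

\subsection{Proof of Theorem \ref{T2}}

Let $\widetilde l_k=\nu\widetilde\lambda_{n,k}$. The determinant formula for a rank-one perturbation gives
\[
F(x):=N\prod_{k\le q}\frac{x-\widetilde l_k}{x-l_k}=N-q+x\widehat h(x).
\]
Inserting \eqref{logder}, we obtain the factorisation
\begin{equation}\label{F}
F(z(\omega))=(\omega\uh)\,(1+h)\,\Big\{1+\Big(1+\frac1{\uh}\Big)\frac{\ell}{z'}\Big\}.
\end{equation}
On $\Gamma$, \eqref{jouk} shows that $1/\uh=(\omega/N_1)\{1+O(\delta_n^2)\}=O(1)$, so the last factor is $1+O_P(1/s)$. With probability tending to one, all three factors have positive real part on $\Gamma$. Then $F\circ z$ has winding number zero, and $F(z_+)>0$.

By \eqref{sep} and the interlacing $l_k\ge\widetilde l_k\ge l_{k+1}$, the number of $\widetilde l_k$ above $z_+$ is $m-1$ or $m$. The sign of $F(z_+)$ forces it to be $m$. The winding number shows that the other $q_1$ lie in $(z_-,z_+)$. Thus
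\[
q_1\check\sigma^2=\sum_{k>m}(l_k-\widetilde l_k)=-\oint_\Gamma z\dif\log F(z(\omega)).
\]
We compute the contribution of each factor in \eqref{F}. The function $\omega\uh=N_1-\omega u$ has no zero inside $\Gamma$. Taking residues at $0$, the first two factors contribute
\[
-\oint_\Gamma z\frac{(\omega\uh)'}{\omega\uh}\dif\omega=q_1u(0),\qquad
-\oint_\Gamma\{N_1+\omega(1-u)\}h'\dif\omega=q_1\{1-u(0)\}.
\]
Their sum is exactly $q_1$, whatever the spikes. After an integration by parts, the third factor contributes
\[
\oint_\Gamma z'\log\Big\{1+\Big(1+\frac1{\uh}\Big)\frac\ell{z'}\Big\}\dif\omega
=\oint_\Gamma\Big(1+\frac1{\uh}\Big)\ell\dif\omega+O_P\Big(\frac1s\Big)
=\frac Z{N_1}+O_P\Big(\frac{\delta_ns}N+\frac1s\Big),
\]
where we used \eqref{ints}. Dividing by $q_1$ and recalling \eqref{Z}, we find $\check\sigma^2=\widehat\sigma_{\rm or}^2+O_P((\delta_n+q^{-1})/s)$. The CLT follows from \eqref{orclt}.\qed

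\subsection{Complementary proofs}

\subsubsection*{Proof of (\ref{vn}) and (\ref{orclt})}
Index the $pn$ noise entries by a single letter. The matrix $\Pi=\mathbf Q\otimes\mathbf P$ is a projection of rank $q_1N_1\asymp s^2$, and
\[
Z=\sum_a\Pi_{aa}(e_a^2-1)+\sum_{a\ne b}\Pi_{ab}e_ae_b,\qquad
\operatorname{Var}Z=\sum_a(\kappa_a-1)\Pi_{aa}^2+2\sum_{a\ne b}\Pi_{ab}^2\asymp s^2 .
\]
This gives \eqref{vn}. The clipping used for Proposition~\ref{P2} changes $Z/s$ by $O(\epsilon_L)$ in $L^2$, so we may assume that the entries are bounded.

Following Lindeberg's method, replace the pairs $(e_a,e_a^2-1)$ one at a time by independent centred Gaussian pairs with the same covariances. The statistic is affine in each pair. The part that involves a given pair has bounded third absolute moment, since $\sum_b\Pi_{ab}^2\le1$. For a test function $\varphi$ with bounded third derivative, $\E\varphi(Z/s)$ therefore changes by $O(pn/s^3)=o(1)$ in total.

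The new statistic is a Gaussian polynomial of degree two with the same variance, and its quadratic part has operator norm at most $1$. After diagonalisation it is a sum of independent terms $x_a(g_a^2-1)+y_ag_a$, with $g_a$ standard normal and $|x_a|\le1$. Its cumulant of any fixed order $k\ge3$ is $O(\sum_a(x_a^2+y_a^2))=O(s^2)=o(s^k)$. This proves \eqref{orclt}.\qed

\subsubsection*{Proof of Corollary \ref{C1}}
The matrix $T=\nu\bS_f$ is standard Wishart with $\nu$ degrees of freedom. It satisfies $\mathbb P(\lambda_{\min}(T)^{1/2}\le\sqrt\nu-\sqrt m-t)\le e^{-t^2/2}$ \citep{DSz}. Since $a_m\ge\alpha_m\lambda_{\min}(\bS_f)$, assumption (B) holds in probability, with a smaller $\varepsilon$, both when $m/q\to0$ and when $\alpha_m/\sqrt{c_n}\to\infty$. By subsequences it holds in probability in general.

With $A=(\bLa'\bLa)^{-1}$, we have $u(0)=\tr AT^{-1}$. The moments of the inverse Wishart law \citep{vR} give
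\[
\E u(0)=\frac{\tr A}{\nu-m-1},\qquad
\operatorname{Var}u(0)=\frac{2(\tr A)^2+2(\nu-m-1)\tr A^2}{(\nu-m)(\nu-m-1)^2(\nu-m-3)}.
\]
Hence
\[
\Big(1-\frac m\nu\Big)u(0)=\frac{\tr A}\nu+O_P\Big(\frac{\sqrt{m/\nu}}{\nu\alpha_m}\Big)=\frac1\nu\sum_k\frac1{\alpha_k}+o_P(1/s),
\]
and (i) follows from Theorems~\ref{T1} and~\ref{T2}.

In (ii), $\sum_k\alpha_k^{-1}\to0$, so $\widehat\sigma^2=(1-m/\nu)\widehat\sigma_{\rm or}^2+o_P(1/\nu)$. The factor in braces in \eqref{plugin} is $1+m/\nu+m^2/(p\nu)+o_P(1/\nu)$. Multiplying gives
\[
\widehat\sigma_*^2-\widehat\sigma_{\rm or}^2=\frac{m^2}{p\nu}-\frac{m^2}{\nu^2}+o_P(1/\nu),
\]
which is the assertion.\qed

\subsubsection*{Proof of Theorem \ref{T3}}
We are in case (I), so \eqref{sep} holds for every radius in $(1,\liminf\theta_n)$. Apply it with two such radii $r'<r<r''$. By \eqref{jouk}, with probability tending to one,
\[
l_{m+1}\le N+q+(r'+1/r'+o(1))s,\qquad l_m\ge N+q+(r''+1/r''-o(1))s,
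\]
and $l_k=N+O(s)$ uniformly for $m<k\le q$. Equation \eqref{rss} gives $\sum_{k>m}l_k=Nq_1+O_P(ms)$. Hence $\sum_{k>m_0}l_k=N(q-m_0)+O_P(m_0s)$, and $\bar\sigma^2=1+o_P(s/N)$. The threshold that defines $\widehat m$, multiplied by $\nu$, is therefore $N+q+(r+1/r)s+o_P(s)$. It lies between $l_{m+1}$ and $l_m$ with probability tending to one.\qed

\subsubsection*{Proof of Theorem \ref{T4}}
By Weyl's inequality, the rank-$m$ approximation is within $2\|\mathbf E\|$ of the centred signal in operator norm. Thus $(\widehat e_{ij})-\mathbf E$ has rank at most $2m+1$ and norm at most $3\|\mathbf E\|$. The inequality of \citet{Latala} gives
\[
\E\|\mathbf E\|\le C\Big\{\sqrt p+\sqrt n+\Big(\sum_{i,j}\kappa_{ij}\Big)^{1/4}\Big\}=O(\sqrt N).
\]
Since $\check\sigma=1+O_P(1/s)$, we obtain $(pn)^{-1}\sum_{i,j}(\widehat e_{ij}/\check\sigma-e_{ij})^2=O_P(m/q)$.

The function $\min(|x|,L_n)^4$ is $4L_n^3$-Lipschitz. So $\widehat\kappa$ differs from $(pn)^{-1}\sum_{i,j}\min(|e_{ij}|,L_n)^4$ by $O_P((m/q)^{1/8})$. This average has mean $\bar\kappa+o(1)$ by uniform integrability, and variance $O(L_n^4/(pn))=o(1)$. Hence $\widehat\kappa-\bar\kappa\to0$ in probability. Theorem~\ref{T2} and Slutsky's lemma complete the proof.\qed

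\section{Conclusions}

The bias of the m.l.e.\ found by \citet{PLY} keeps a simple closed form for non-Gaussian noise, arbitrary components, unbounded spikes, any ratio $p/n$ and a growing number of components. In this range the plug-in correction can fail, whereas the estimator \eqref{est} is asymptotically as accurate as the oracle. These results are asymptotic, and no simulation study is reported here. The paper does not cover dependent or heteroscedastic noise, spikes at or below the phase transition, or the case where $m$ is proportional to $\min(p,n)$ while $\theta_n$ stays bounded.

\end{document}
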